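# Offloaded Generative Inference with Contiguous KV Caches: A Tight 4/3 Bound on I/O

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large language model does not fit on a GPU, the cost of streaming its weights is set by how many key-value (KV) caches fit in the remaining memory. Sheng et al. (2023) proved that FlexGen's zig-zag block schedule, which keeps every cache contiguous and never moves it, is within a factor 2 of the optimal I/O. We give a schedule with the same two properties that is within a factor 4/3, and we prove that no such schedule does better. The upper and lower bounds agree exactly for every prompt length and output length. With $r$ relocations per cache, the optimal worst-case factor is $1+1/(3r+3)$. We also determine, up to constant factors and rounding, the trade-off between wasted memory and the number of cache entries moved. As a consequence, contiguous caches of maximum length $L$ admit a schedule whose total I/O, including all moves, is within $1+O(L^{-2/3})$ of the unrestricted optimum. The exponent $2/3$ is optimal. As in FlexGen's analysis, these ratios are for long workloads and large blocks.

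## 1 Introduction

Offloading lets one GPU run a model that is much larger than its memory. The weights are loaded one layer at a time, and each load serves all prompts in progress. Every such prompt holds a KV cache that grows with each generated token. Reducing weight I/O is therefore a problem of packing growing caches into a fixed memory.

FlexGen (Sheng et al., 2023) analyzes two schedules. The *zig-zag block schedule* starts a block of prompts together and gives each a full-length buffer. Its I/O is within a factor 2 of optimal (Theorem 4.1 there). The *diagonal block schedule* staggers the prompts and is asymptotically optimal. FlexGen does not implement it, because pre-allocated contiguous buffers would cancel its memory savings.

Later work addresses this tension in three ways: (1) *paging* gives up physical contiguity; (2) *periodic reallocation* keeps contiguity by copying whole caches; and (3) *scheduling theory* optimizes start times while counting only the total memory in use. To our knowledge, none of this work improves the factor 2 for contiguous, unmoved caches or gives a lower bound for them.

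The first challenge is that a contiguous cache can grow only into adjacent space. Start times and addresses must be chosen together, so that neighbors finish just when their space is needed. The second challenge is a lower bound that covers irregular schedules, which may pause prompts, grow caches in either direction, and move them. We resolve both.

**(Contribution 1)** We introduce the *three-phase schedule*, which lowers the factor from 2 to 4/3 without moving any cache entry. For every prompt length and output length, it removes at least two thirds of the zig-zag schedule's excess I/O, and no contiguous schedule without moves removes more (Theorem 4.1).

**(Contribution 2)** We find the exact optimum when each cache may be relocated $r$ times (Theorem 5.1).

**(Contribution 3)** We prove matching bounds when moves are charged per entry (Theorem 5.2). They give the factor $1+O(L^{-2/3})$ for total I/O and show that its exponent cannot be improved (Corollary 5.3).

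## 2 Related Work

On the **system** side, PagedAttention (Kwon et al., 2023) stores caches in non-contiguous blocks, and vAttention (Prabhu et al., 2025) maps physical pages on demand. Such mechanisms support the diagonal schedule up to page rounding. Our results quantify the cost of doing without them. BMC (2025) keeps caches contiguous by periodically copying them into larger buffers, and balances copying against redundant computation. Theorem 5.1 combines this copying idea with our layout. Hybrid Serving (2025) lets two requests fill a block from opposite ends, as in the classical layout of two stacks (Knuth, 1997, §2.2.2). Pairing two prompts half a generation apart in this way would give a factor 3/2. To reach 4/3, our caches share space with both neighbors.

On the **algorithm** side, Ao et al. (2025) study a fluid equilibrium with equally many requests at each stage. Feng et al. (2026) analyze a staggered pipeline through memory-time area. Wu et al. (2026) determine the optimal start rate of identical growing jobs for every memory size. These works constrain total memory and do not assign addresses. The area bound that we use as a benchmark comes from FlexGen and this line of work.

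Outside LLM inference, our problem is related to memory reallocation (Farach-Colton et al., 2024; Jin, 2026). There the updates are adversarial, and cost is measured against the size of a whole inserted or deleted object. Here the scheduler chooses the updates, and cost is measured against a single appended entry. Our shelf schedule shares two ideas with those papers: replacing an object by one of similar size, and forming groups of fixed total size. The counting step in our 4/3 lower bound is a form of the planar edge bound for bar visibility graphs (Wismath, 1985; Tamassia and Tollis, 1986). All proofs below are self-contained.

## 3 Background: LLM Inference

**Generative Inference.** We use FlexGen's computational graph. The model has $l\ge2$ layers. A *row* is one prompt, or one GPU batch of prompts, and all rows have the same shape. A row makes one prefill pass over its $s\ge 1$ prompt tokens, called step $0$. It then makes $n\ge1$ decoding passes, called steps $1,\dots,n$, so it outputs $n+1$ tokens. Each pass visits the layers in order.

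**Memory Analysis.** A *cache* is the KV data of one row in one layer. An *entry* is the part belonging to one token position, and it occupies one *cell* of memory. Step $0$ writes $s$ entries. Each of the steps $1,\dots,n-1$ reads the cache and adds one entry. Step $n$ reads the cache and releases it. Between steps $j$ and $j+1$, the cache has *age* $j$ and size $s+j$. Its maximum size and its *area* are
$$
L=s+n-1,\qquad A=\sum_{j=0}^{n-1}(s+j)=\frac{n(2s+n-1)}2 .
$$

**Order of Entries.** Attention during decoding is unchanged if the cached key-value pairs are permuted, together with any mask or positional bias. A contiguous cache may therefore grow at either end. It can also be shifted by one cell by moving a single entry from one end to the other.

## 4 Offloading Strategy

### 4.1 Problem Formulation

We adopt the cost model of Sheng et al. (2023, Appendix A.2). The GPU holds the weights of one layer at a time, and loading them transfers $w$ cells. The caches reside in $M$ cells of host memory and are read at every use. Activations are ignored, and nothing is recomputed. Rows may be interleaved or paused arbitrarily.

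We add addresses to this model. Host memory is the array $[0,M)$. A schedule is *contiguous* if every cache always occupies an interval. A *move* replaces the interval $I$ of one cache by an interval $I'$ of equal length that avoids all other caches. It copies $|I'\setminus I|$ entries. A contiguous schedule without moves is *in-place*. The zig-zag block schedule is in-place.

**Time and footprint.** Define *time* as the number of layer loads so far, divided by $l$. Between two consecutive steps of a cache, its row visits all other layers and returns. The step times of every cache therefore satisfy
$$
t_{j+1}-t_j\ge 1. \tag{1}
$$
Consider a schedule that processes $N$ rows, and hence $C=lN$ caches, in time $T$. Its *footprint* is
$$
\Phi=MT/C .
$$
The weight I/O per cache is $wlT/C=\lambda\Phi$, where $\lambda=wl/M$. Ratios of weight I/O, the quantity compared in FlexGen's proof, are thus ratios of footprints. If moves copy $V$ entries per cache on average, the total I/O per cache is
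$$
Q=\lambda\Phi+(A+L)+2V. \tag{2}
$$
Here $A+L$ counts the compulsory cache reads and writes, and each copied entry is charged one read and one write.

**Benchmark.** A family of schedules *achieves* a bound if the bound holds in the limit $N\to\infty$ followed by $M\to\infty$. When total I/O is compared, $\lambda$ is held fixed. FlexGen likewise neglects warm-up and the rounding of block sizes. Our lower bounds on $\Phi$ hold for all finite $N$ and $M$.

By (1), every schedule has $\Phi\ge A$. Without contiguity, starting $k$ rows in every pass through the layers uses $kA$ cells per layer. This is the diagonal schedule, and it achieves $\Phi=A$. The unrestricted optimum therefore has footprint $A$ and total I/O
$$
Q^*=\lambda A+A+L .
$$

For an integer $K\ge1$, define
$$
D_K(n)=\sum_{j=0}^{n-1}\Big\lfloor \frac jK\Big\rfloor\ \le\ \frac{n(n-1)}{2K}\ <\ \frac AK. \tag{3}
$$
The zig-zag schedule reserves $L$ cells for at least $n$ units of time per cache. Its footprint is at least $nL=A+D_1(n)$, so its factor 2 is tight as $n/s\to\infty$.

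### 4.2 Three-Phase Schedule

When a cache is released, three caches can use its space without moving: its left neighbor, its right neighbor, and a new cache placed between them. Our schedule makes all three start using it immediately.

Write $n=2a+b$ with integers $a,b\ge0$ and $|a-b|\le1$. Each cache is assigned a buffer $[x,x+L)$, and neighboring buffers overlap. Prefill is written starting at $x+a$. The life of the cache has three phases.

1. For $a$ steps, counting prefill, it grows rightward into space left by its predecessor.
2. For $b$ steps, it grows rightward into space just released by its right neighbor.
3. For $a$ steps, it grows leftward into space just released by its left neighbor.

A *round* is one pass through the layers. Rows are indexed by pairs $(u,v)\in\mathbb Z^2$, where $u$ is called the *slot*. Row $(u,v)$ has start round and buffer offset
$$
t_{u,v}=ua+vn,\qquad x_{u,v}=u(L-a)+v(b-a). \tag{4}
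$$
Each layer has one pre-allocated array of $\lfloor M/l\rfloor$ cells. We keep the rows whose start round is nonnegative and whose buffer lies inside this array, and we run the earliest $N$ of them.

**Algorithm 1** Three-Phase Schedule

```
for round t = 0, 1, 2, ...
  for each layer, in order
    load the weights of the layer
    run step n of the rows started in round t-n; release their caches
    for each row with age j = t - t[u,v] in {0, ..., n-1}
      x = x[u,v]
      if j < a+b: run step j so that the cache occupies [x+a, x+a+s+j)
      else:       run step j so that the cache occupies [x+L-s-j, x+L)
```

When $3$ divides $n$, every slot has a fixed buffer. The schedule then consists of three zig-zag blocks, started $n/3$ rounds apart, whose buffers are interleaved and overlap by $n/3$ cells.

```
t mod 6 = 0    ..00..1111112222.33...
t mod 6 = 1    ..000111111122222333..
t mod 6 = 2    ..0000.11..2222223333.
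t mod 6 = 3    ..00000111222222233333
t mod 6 = 4    .0000001111.22..333333
t mod 6 = 5    0000000111112223333333
```

*Figure 1. Four slots in steady state for $s=2$, $n=6$. Addresses run from left to right. Each cell is marked by the slot that occupies it.*

**Theorem 4.1.** *Let $\rho=1+D_3(n)/A$, so that $\rho<4/3$.*

*(a) The three-phase schedule is in-place and achieves footprint $\rho A$. More precisely, if $B=M/(lL)>2$, then*
$$
\limsup_{N\to\infty}\Phi\le \frac{B}{B-2}\,\rho A .
$$

*(b) Every in-place schedule has $\Phi\ge\rho A$.*

*Hence the optimal I/O ratio of in-place schedules is exactly $\rho$. It tends to $4/3$ as $n/s\to\infty$.*

Here $\lfloor B\rfloor$ is the number of rows in a zig-zag block. By (2), the ratio in (a) also bounds total I/O. The proof is in Appendix A.2.

## 5 Relocation Methods

By Theorem 4.1, any further gain with contiguous caches requires moves. We consider two ways to limit them.

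**Limited Number of Moves.** We divide the life of a cache into $r+1$ stages. Each stage runs the three-phase layout in its own region of memory, and the cache is copied between regions.

**Theorem 5.1.** *For every integer $r\ge0$, contiguous schedules with at most $r$ moves per cache achieve footprint $A+D_{3r+3}(n)$. No contiguous schedule with at most $r$ moves per cache on average has a smaller footprint. The optimal ratio of weight I/O is thus below $1+\frac1{3r+3}$, and it tends to this value as $n/s\to\infty$.*

**Limited Volume of Moves.** A short shift is much cheaper than a full copy, and the *shelf schedule* exploits this. Caches of similar size share a shelf and pass free space to one another by short shifts. When prompts are short, young caches also fill the spare room on the shelves. For real $\mu\ge1$, define
$$
f(\mu)=\min\Big\{\frac n\mu,\ \frac s{\mu^2}+\frac n{\mu^3}\Big\}.
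$$

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $s,n$ and $\mu\ge1$.*

*(a) Contiguous schedules with $V\le\mu n$ achieve $\Phi\le A+c_1n\,(f(\mu)+1)$.*

*(b) Every contiguous schedule with $V\le\mu n$ has $\Phi\ge A+n\,(c_2f(\mu)-1)$.*

Thus, with $\mu$ entries moved per step, the optimal waste is $\Theta(f(\mu))$ cells per running cache, until it falls to a constant. Balancing waste against copying gives the optimal total I/O.

**Corollary 5.3.** *Let $G=\min\{n^{1/2},\max\{s^{1/3},n^{1/4}\}\}$. Contiguous schedules achieve*
$$
Q/Q^*\le 1+O(G/L)\le 1+O(L^{-2/3}),
$$
*with absolute constants. Conversely, for fixed $\lambda>0$ and $G$ larger than an absolute constant, every contiguous schedule has $Q/Q^*\ge1+\Omega_\lambda(G/L)$.*

For example, the optimal ratio is $1+\Theta_\lambda(n^{-2/3})$ when $s=n$, and $1+\Theta_\lambda(n^{-3/4})$ when $s\le n^{3/4}$. The proofs are in Appendices A.2 and A.3.

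## 6 Evaluation

**Numerical values.** Table 1 evaluates the exact formulas. These are values in the cost model, and we report no hardware measurements. The first two workloads are taken from FlexGen. The gain is small when prompts are much longer than outputs, because zig-zag is already nearly optimal there.

| Prompt length $s$ | Output length $n+1$ | Zig-zag | Three-phase | One move per cache |
|---|---|---|---|---|
| 512 | 32 | 1.028 | 1.009 | 1.004 |
| 128 | 128 | 1.330 | 1.108 | 1.053 |
| 128 | 4096 | 1.941 | 1.314 | 1.157 |
| fixed | $\to\infty$ | 2 | 4/3 | 7/6 |

*Table 1. Weight I/O relative to the unrestricted optimum, in the large-block limit.*

**Scope.** As in FlexGen's theorem, all rows have the same known shape. The lower bounds do not cover strided or paged layouts, or schedules that mix GPU batches of different sizes.

## 7 Conclusion

For contiguous caches that are never moved, the optimal worst-case I/O ratio is 4/3, and the three-phase schedule attains it. Allowing moves, and charging for them, reduces the ratio to $1+O(L^{-2/3})$, with an optimal exponent.

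## A Appendix

### A.1 Notations

| Var | Meaning |
|---|---|
| $l,\ s,\ n$ | number of layers, prompt length, number of decoding steps |
| $L,\ A$ | maximum size and area of a cache |
| $M,\ T$ | host memory in cells, total time |
| $N,\ C=lN$ | number of rows, number of caches |
| $\Phi=MT/C$ | footprint |
| $V$ | average number of entries copied per cache |
| $D_K(n)$ | $\sum_{j=0}^{n-1}\lfloor j/K\rfloor$ |

All our constructions run in rounds and use the same layout in every layer. We describe them for one layer, which has $M'=\lfloor M/l\rfloor$ cells.

### A.2 Compute Schedule Optimality

#### A.2.1 Three-phase schedule and staged schedule

For a cache with buffer offset $x$ and age $j$, define its *reservation* to be
$$
\begin{cases}
[x+a,\ x+L-b) & 0\le j<a,\\
[x+a,\ x+L) & a\le j<a+b,\\
[x,\ x+L) & a+b\le j<n.
\end{cases}
$$
These intervals are nested and have lengths $s-1+a$, $s-1+a+b$ and $s-1+n$. The interval prescribed by Algorithm 1 lies in the reservation. At age $a+b-1$ it equals $[x+a,x+L)$, so the change of direction only adds a cell on the left. No entry is ever moved.

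In a phase of $g$ steps, the numbers of reserved but unused cells are $g-1,\dots,1,0$. The residue classes of $\{0,\dots,n-1\}$ modulo $3$ have sizes $a,a,b$ in some order. The total reserved area of a cache is therefore
$$
\Delta=A+2\binom a2+\binom b2=A+D_3(n). \tag{5}
$$
Summing the reservation lengths directly also gives
$$
\Delta=a(L-a-b)+b(L-a)+aL=n(L-a)-a(b-a). \tag{6}
$$

**Lemma A.1.** *In every round, the reservations of the rows (4), taken over all $(u,v)\in\mathbb Z^2$, partition $\mathbb Z$.*

*Proof.* Each slot has exactly one row with age in $\{0,\dots,n-1\}$. Let this row in slot $u$ be $(u,v)$, with age $j$ and offset $x$.

If $j<a$, its reservation ends at $x+L-b$. The live row in slot $u+1$ is $(u+1,v-1)$. It has age $j-a+n\ge a+b$ and offset $x+L-b$, so its reservation begins at $x+L-b$.

If $j\ge a$, the reservation ends at $x+L$. The live row in slot $u+1$ is $(u+1,v)$. It has age $j-a<a+b$ and offset $x+L-a$, so its reservation begins at $x+L$.

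Consecutive slots thus have adjacent reservations, and each reservation is nonempty. ∎

**Lemma A.2.** *If $B=M/(lL)>2$, Algorithm 1 is a valid in-place schedule with $\limsup_{N\to\infty}\Phi\le\Delta B/(B-2)$.*

*Proof.* In each round and layer, finished caches are released before any entry is written. Every remaining cache lies in its reservation for that round, both before and after its step. By Lemma A.1, no two caches collide.

Fix an integer $T_0>n$. Consider the cells $y$ with $L-1\le y\le M'-L$ and the rounds $t$ with $n\le t<T_0$. By Lemma A.1, each pair $(t,y)$ is reserved by some row. That row starts in $[0,T_0)$ and its buffer lies in $[0,M')$, so it is kept. Each row reserves $\Delta$ pairs. Hence at least
$$
(T_0-n)(M'-2L+2)/\Delta
$$
kept rows finish by time $T_0+n$. Since $M'-2L+2\ge M/l-2L$,
$$
\limsup_{N\to\infty}\frac{MT}{lN}\le\frac{(M/l)\,\Delta}{M/l-2L}=\frac{B}{B-2}\,\Delta. \qquad\blacksquare
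$$

To chain several stages, we need a version with a constant start rate.

**Lemma A.3.** *For every integer $k\ge1$, there is an in-place layout that starts exactly $k$ rows in every round and uses at most $k\Delta+nL$ cells per layer.*

*Proof.* Let $e=\gcd(a,n)$. The equation $ua+vn=t$ is solvable exactly when $e$ divides $t$. Its solutions then differ by multiples of $(n/e,-a/e)$. By (4) and (6), their offsets form an arithmetic progression with difference $\Delta/e$.

Keep the rows with offset in $[0,k\Delta/e)$. Exactly $k$ of them start at every multiple of $e$, and their buffers fit in $k\Delta/e+L$ cells. Place $e$ copies of this layout in disjoint regions, delayed by $0,\dots,e-1$ rounds. ∎

**Lemma A.4.** *Contiguous schedules with at most $r$ moves per cache achieve footprint $A+D_{3r+3}(n)$.*

*Proof.* Split the ages $0,\dots,n-1$ into consecutive stages of lengths $n_0,\dots,n_r$ that differ by at most one, and discard empty stages. During stage $i$, a cache has the sizes of a cache with prompt length $s_i=s+n_0+\dots+n_{i-1}$ and $n_i$ decoding steps. Give each stage its own region, laid out by Lemma A.3 with a common $k$.

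In each round and layer, first run the last steps and release those caches. Next, for $i$ in decreasing order down to $1$, move the caches that have completed stage $i-1$ into the starting positions of region $i$. Such a cache has $s_i-1$ entries and takes the first $s_i-1$ cells of its starting interval. These cells are free, because the caches that completed stage $i$ have already left. Finally, run all other steps.

The numbers $n_i$ are the sizes of the residue classes of $\{0,\dots,n-1\}$ modulo $r+1$. Since
$$
\Big\lfloor \frac{j}{3r+3}\Big\rfloor=\Big\lfloor \frac{\lfloor j/(r+1)\rfloor}3\Big\rfloor,
$$
we have $\sum_iD_3(n_i)=D_{3r+3}(n)$. The areas of the stages sum to $A$. By (5), the regions use at most $k(A+D_{3r+3}(n))+nL$ cells and complete $k$ rows per round. Take the largest $k$ that fits in $M'$ cells and let $M\to\infty$. ∎

#### A.2.2 Proofs of Theorems 4.1 and 5.1

Fix any finite contiguous schedule. We show that, on average, a cache that does not move inherits its space from at most three earlier occupants. Space inherited from one occupant is vacated all at once, but growth refills it only one cell at a time.

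**Definition A.5.** A *stay* of a cache begins at its creation or at a move, and ends at its next move or its release. At a move, the old stay first vacates its whole interval, and then the new stay begins. During a stay $\sigma$, the occupied interval can only grow. Let $J_\sigma$ be its final interval.

The *label* of a cell is the stay that most recently vacated it. Initially, all cells share a dummy label and are regarded as vacated at time $0$. The *pieces* of $\sigma$ are the maximal subintervals of $J_\sigma$ with constant label just before $\sigma$ ends.

**Lemma A.6.** *The total number of pieces is at most three times the number of stays.*

*Proof.* Let $\beta$ be the number of pairs of adjacent cells with different labels. When a stay $\sigma$ with $k_\sigma$ pieces ends, all of $J_\sigma$ receives one label. This removes $k_\sigma-1$ such pairs inside $J_\sigma$ and creates at most two at its ends. So $\beta$ increases by at most $3-k_\sigma$. No other operation changes a label. Since $\beta$ starts at $0$ and is never negative, $\sum_\sigma(3-k_\sigma)\ge0$. ∎

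**Lemma A.7.** *A contiguous schedule with at most $rC$ moves has $\Phi\ge A+D_{3r+3}(n)$.*

*Proof.* Put $K=3r+3$. There are at most $(r+1)C$ stays, and hence at most $KC$ pieces.

For each cache and each step $j\in\{0,\dots,n-1\}$, mark one cell newly filled by that step. This cell lies in a piece of the stay during which the step occurs. Assign the mark to that piece. There are $nC$ marks, and the marks of one stay lie on distinct cells.

Consider a piece of a stay $\sigma$ with $g$ marks. A cell's label does not change while $\sigma$ holds it. So all cells of the piece were last vacated at one common time $t^*$, and each was empty from $t^*$ until $\sigma$ took it. By (1), the marked cells were taken at times at least $t^*,t^*+1,\dots,t^*+g-1$. Their empty periods have total length at least $\binom g2$.

No empty period of a cell is counted twice, because each is assigned to the stay that ends it. Also by (1), the occupied cell-time is at least $CA$. Therefore
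$$
MT\ge CA+\sum_{\text{pieces}}\binom g2 .
$$
Let $i=\lfloor n/K\rfloor$. Every integer $g$ satisfies $(g-i)(g-i-1)\ge0$, that is, $\binom g2\ge ig-\binom{i+1}2$. Summing over the pieces gives
$$
\sum_{\text{pieces}}\binom g2\ \ge\ C\Big(in-K\binom{i+1}2\Big)=C\sum_{p=1}^{i}(n-pK)=C\,D_K(n).
$$
The last equality holds because exactly $n-pK$ of the integers $0\le j<n$ satisfy $\lfloor j/K\rfloor\ge p$. ∎

Lemma A.2 with (5), and Lemma A.7 with $r=0$, give the two parts of Theorem 4.1. Lemmas A.4 and A.7 give the two bounds of Theorem 5.1. Finally, $D_K(n)=n^2/(2K)+O(n)$, so $D_K(n)/A\to1/K$ as $n/s\to\infty$. Together with (3), this proves both theorems. ∎

### A.3 Cost of Moving Entries

#### A.3.1 Shelf schedule

The schedule has positive integer parameters $k,m,q$ and two variants. The *plain* variant has $q=1$ and $\epsilon=0$. The *filled* variant has $k=m$ and $\epsilon=1$. Put
$$
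H=(k+\epsilon)qm,\qquad d=n/H,
$$
and assume $d\ge1$. We describe one *unit*, which holds $H$ caches.

**Timing.** *Tick* $i$ takes place in round $\theta_i=\lfloor id\rfloor$. Row $i$ starts in that round and takes one step per round. It is released in round $\theta_i+n=\theta_{i+H}$.

In rounds $\theta_i,\dots,\theta_{i+1}-1$, row $i-\alpha$ has *rank* $\alpha\in\{0,\dots,H-1\}$. Its size is at most
$$
s-1+\theta_{i+1}-\theta_{i-\alpha}\ \le\ z_\alpha:=s+(\alpha+1)d .
$$
At each tick, we lay out real intervals of lengths $z_0,\dots,z_{H-1}$ side by side, in the order given below. A cache assigned $[x,x+z_\alpha)$ begins at cell $\lfloor x\rfloor$ and grows rightward. It fits because $\lfloor x\rfloor+\lfloor z_\alpha\rfloor\le\lfloor x+z_\alpha\rfloor$.

A unit uses at most $Z=\sum_\alpha z_\alpha$ cells and starts one row every $d$ rounds on average. We fill memory with units and keep one of them empty as scratch space. This achieves footprint at most
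$$
Zd=n\Big(s+\frac{n+d}2\Big)=A+\frac{n(d+1)}2. \tag{7}
$$

**Placement.** A unit consists of shelves $(c,p)$ in a fixed order, where $\epsilon\le c<k+\epsilon$ and $0\le p<q$. The *residents* of shelf $(c,p)$ are the $m$ rows whose index is congruent to $p$ modulo $q$ and whose rank lies in $[cqm,(c+1)qm)$. A resident with index $i'$ takes position $\lfloor i'/q\rfloor\bmod m$ on the shelf.

At tick $i$, let $\varphi=(i-p)\bmod q$. The residents have ranks $cqm+\varphi+hq$ for $0\le h<m$. Their total assigned length is $m\varphi d$ plus a constant that depends only on $c$.

In the plain variant $\varphi=0$, so this length is constant. In the filled variant, the shelf also holds a *filler* at its right end, namely the row of rank
$$
m(q-1-\varphi)+(c-1).
$$
As $(c,p)$ varies, these ranks run once through $0,\dots,qm-1$. The filler's assigned length is a constant minus $m\varphi d$. In both variants, therefore, every live row is placed exactly once, and **the boundaries of the shelves never change**.

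**Lemma A.8.** *The transition at one tick can be carried out by copying at most $2mn+2(k-1)L$ entries in the plain variant, and at most $2mn+2mL+2qm(s+n/m)$ entries in the filled variant.*

*Proof.* Call a cache a *stayer* if it is a resident of the same shelf before and after the tick. Call every other cache that is live both before and after the tick a *jumper*.

If the new value of $\varphi$ on a shelf is nonzero, its residents are unchanged and each assigned length grows by $d$. Including rounding, a stayer shifts by at most $(m-1)d+1\le md$ cells.

On the $k$ shelves where the new value of $\varphi$ is zero, the oldest resident is replaced by a row whose index is larger by $qm$. The replacement takes the same position, with an assigned length smaller by $(qm-1)d$. The other lengths grow by $d$. A stayer on such a shelf shifts by at most $(qm-1)d+1\le qmd$ cells.

In total, the shifts copy at most
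$$
kqm\cdot md+km\cdot qmd\le2mn
$$
entries, since $kqmd\le n$.

The plain variant has at most $k-1$ jumpers, each of size at most $L$. The filled variant has at most $m$ jumpers that become residents of a new shelf, each of size at most $L$. Its other jumpers are fillers after the tick. There are at most $qm$ of them, each of size at most $s+qmd\le s+n/m$.

It remains to order the operations.

1. Run the last step of the oldest row and release its cache.
2. Copy the jumpers to the scratch space.
3. Shift the stayers that move left, from left to right. Then shift those that move right, from right to left.
4. Copy the jumpers to their new positions, and run the remaining steps.

The stayers have the same order in the old and new layouts, so operation 3 causes no collision. Each jumper is copied twice, which gives the stated bounds. ∎

**Lemma A.9.** *Let $m\ge1$ be an integer with $f(m)\ge4$. Contiguous schedules with $V\le20mn$ achieve $\Phi\le A+n(f(m)+1)/2$.*

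*Proof.* If $s\ge n$, use the plain variant with $k=\lceil mn/s\rceil$. Then
$$
\tfrac12\min\{n/m,\ s/m^2\}\le d\le\min\{n/m,\ s/m^2\}.
$$
Since $n/m^3\le s/m^2$, this gives $f(m)/4\le d\le f(m)$. Since $L\le2s$, Lemma A.8 bounds the cost of a tick by $6mn$.

If $s<n$, use the filled variant with $q=\lceil n/S\rceil$, where $S=s+n/m$. We have $S\le n(1+1/m)\le2n$, and so $n/S\le q\le2n/S$. Hence
$$
\frac{f(m)}4\le\frac{S}{4m^2}\le d\le\frac{S}{m(m+1)}\le f(m).
$$
Since $L\le2n$, Lemma A.8 bounds the cost of a tick by $10mn$.

In both cases $d\ge1$, and (7) gives the footprint. For large $N$, each unit processes $N'\ge H$ consecutive rows, with the positions of absent rows left empty. This takes at most $N'+H\le2N'$ ticks, so $V\le20mn$. ∎

#### A.3.2 Proof of Theorem 5.2

**Upper bound.** The function $f$ is decreasing, $f(1)=n$, and $f(x\mu)\ge f(\mu)/x^3$ for $x\ge1$.

If $\mu<20$ or $n<4$, then $n=O(f(\mu)+1)$ and Theorem 4.1(a) suffices. Otherwise, let $m$ be the largest integer with $m\le\mu/20$ and $f(m)\ge4$. Then $m+1>\mu/20$ or $f(m+1)<4$, so
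$$
f(m)\le8f(m+1)\le8\max\{20^3f(\mu),\,4\}.
$$
Lemma A.9 now proves part (a).

**Lower bound.** Fix a finite contiguous schedule with $V\le\mu n$, and let $E=\Phi-A\ge0$. The state at time $t$ means the state after all operations with time at most $t$.

We examine short windows of time. A run of neighboring caches can grow only by using nearby free space, by displacing the caches at its ends, or by losing a member.

**Definition A.10.** A cache with step times $t_0,\dots,t_n$ is *active* at time $t$, with age $j$, if $t\in[t_{j+1}-1,t_{j+1})$. Let $F(t)$ be $M$ minus the total size of the active caches.

Fix an integer $\tau\ge2$. For a cache $i$ that is active at time $t$, let $g_i$ be the number of entries it gains during $(t,t+\tau]$. Let $v_i$ be the number of entries copied by its moves in that window. The cache is *anchored* if it is not released in the window and $v_i$ is less than its size at time $t$. Let $X(t)$ be the number of active caches that are not anchored.

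By (1), each cache is active for exactly one unit of time at each age, and $g_i\le\tau$. In particular,
$$
\int_0^TF(t)\,dt=MT-CA=CE. \tag{8}
$$

**Lemma A.11.** *For every time $t$ and every integer $m\ge1$, with sums taken over the active caches,*
$$
\sum_ig_i\le2F(t)+\frac2m\sum_iv_i+3m\tau X(t).
$$

*Proof.* Number the active caches $1,\dots,R$ in address order, with intervals $[x_i,y_i)$. Add empty dummy intervals at address $0$ for all $i\le0$, and at address $M$ for all $i>R$. The dummies are anchored, never move, and have $g_i=v_i=0$. The gaps $\gamma_i=x_{i+1}-y_i$ sum to $F(t)$.

Let $[x_i',y_i')$ be the interval of an anchored cache at time $t+\tau$. A real anchored cache has given up at most $v_i$ of its original cells and retains at least one. Hence anchored caches keep their order, and
$$
y_i'\ge y_i-v_i,\qquad x_i'\le x_i+v_i .
$$
Suppose caches $i,\dots,i+m+1$ are all anchored. At time $t+\tau$, the middle $m$ of them lie in $[y_i',x'_{i+m+1})$. Subtracting their sizes at time $t$ gives
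$$
\sum_{p=i+1}^{i+m}g_p\ \le\ \sum_{p=i}^{i+m}\gamma_p+v_i+v_{i+m+1}.
$$
At most $(m+2)X(t)$ values of $i$ fail this supposition, and for each of them the left side is at most $m\tau$. Summing over all integers $i$ yields
$$
m\sum_ig_i\le(m+1)F(t)+2\sum_iv_i+m(m+2)\tau X(t).
$$
Divide by $m$, and use $m+1\le2m$ and $m+2\le3m$. ∎

The next lemma shows that pausing rows cannot prevent this growth without wasting memory.

**Lemma A.12.** *If $2\le\tau\le n/20$ and $E\le n\tau$, then $\int_0^T\sum_ig_i\,dt\ge Cn\tau/8$.*

*Proof.* Let $\pi_j=t_{j+1}-t_j-1\ge0$ be the pause of a cache at age $j$. For this length of time the cache is inactive, and its $s+j$ cells are counted in $F$. By (8),
$$
\sum_{\text{caches}}\ \sum_{j\ge n/2}\pi_j\ \le\ 2CE/n\ \le\ 2C\tau. \tag{9}
$$
Consider an age $j$ with $n/2-1\le j\le n-1-\tau$. There are at least $n/2-\tau$ such ages. Put $P_j=\pi_{j+1}+\dots+\pi_{j+\tau-1}$. If the cache is active with age $j$ at time $t$, then
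$$
t<t_{j+p}\le t+p+P_j\qquad(1\le p\le\tau).
$$
Each of these steps adds an entry, so the cache gains at least $\tau-1-P_j$ entries in the window.

The sums $P_j$ involve only pauses counted in (9), and each pause occurs in at most $\tau$ of them. Therefore
$$
\frac1C\int_0^T\sum_ig_i\,dt\ \ge\ \Big(\frac n2-\tau\Big)(\tau-1)-2\tau^2\ \ge\ \frac{n\tau}4-\frac52\tau^2\ \ge\ \frac{n\tau}8. \qquad\blacksquare
$$

**Lemma A.13.** *Let $m=\lceil64\mu\rceil$ and $h=\lfloor n/(192m)\rfloor$. If an integer $\tau$ satisfies*
$$
2\le\tau\le\min\Big\{\frac n{192m},\ \frac{s+h}{96m\mu}\Big\}, \tag{10}
$$
*then $E\ge n\tau/64$.*

*Proof.* We may assume $E\le n\tau$, so Lemma A.12 applies. A given move lies in the window $(t,t+\tau]$ for a set of times $t$ of measure at most $\tau$. Hence
$$
\int_0^T\sum_iv_i\,dt\le C\mu n\tau .
$$
An active cache that is not anchored is released in the window, or has age less than $h$, or has $v_i\ge s+h$. These three cases give
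$$
\int_0^TX(t)\,dt\le C\Big(\tau+h+\frac{\mu n\tau}{s+h}\Big).
$$
Integrate Lemma A.11 and divide by $C$. Using the definitions of $m$ and $h$ and condition (10), we obtain
$$
\begin{aligned}
\frac{n\tau}8
&\le2E+\frac{2\mu n\tau}m+3m\tau^2+3m\tau h+\frac{3m\mu n\tau^2}{s+h}\\
&\le2E+n\tau\Big(\frac1{32}+\frac1{64}+\frac1{64}+\frac1{32}\Big).
\end{aligned}
$$
So $2E\ge n\tau/32$. ∎

Since $s\ge1$, we have $s+h\ge\max\{s,\,n/(192m)\}$. Also $m\le65\mu$. The upper limit in (10) is therefore at least $c_0f(\mu)$ for an absolute constant $c_0>0$. If $c_0f(\mu)\ge2$, take $\tau=\lfloor c_0f(\mu)\rfloor$ in Lemma A.13. Otherwise use $E\ge0$. In both cases,
$$
E\ge n\,(c_0f(\mu)-2)/64 .
$$
This proves part (b) with $c_2=c_0/64$. ∎

#### A.3.3 Proof of Corollary 5.3

We first show that
$$
G\le f(G)\le2G .
$$
We have $G^2\le n$, and either $G^3\le s$ or $G^4\le n$. So both terms in the minimum defining $f(G)$ are at least $G$. If $G=n^{1/2}$, the first term equals $G$. Otherwise $s\le G^3$ and $n\le G^4$, and the second term is at most $2G$.

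For the upper bound, apply Theorem 5.2(a) with $\mu=G\ge1$. By (2),
$$
Q-Q^*\le\lambda c_1n(2G+1)+2nG=O\big((1+\lambda)nG\big).
$$
Since $A\ge nL/2$, we have $Q^*\ge(1+\lambda)nL/2$. Thus $Q/Q^*\le1+O(G/L)$. Moreover, $s,n\le L$ implies $G\le L^{1/3}$.

For the lower bound, assume $G\ge2/c_2$ and take any contiguous schedule. If $V>nG$, then $Q-Q^*\ge2nG$. Otherwise Theorem 5.2(b) gives $Q-Q^*\ge\lambda c_2nG/2$. Since $Q^*\le(\lambda+2)nL$,
$$
\frac Q{Q^*}\ \ge\ 1+\frac{\min\{2,\ \lambda c_2/2\}}{\lambda+2}\cdot\frac GL. \qquad\blacksquare
$$
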